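\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\ind}[1]{[\![\,{#1}\,]\!]}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Xcal{\mathcal{X}}
\def\Ecal{\mathcal{E}}
\def\Hcal{\mathcal{H}}
\def\Lcal{\mathcal{L}}
\def\Ucal{\mathcal{U}}
\def\AUC{\mathrm{AUC}}
\def\TV{\mathrm{TV}}
\def\sign{\mathrm{sign}}
\def\one{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{Uncertainty Sets beyond Loss Functions\\ in Classification Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary classifier can be trained by minimizing an average loss, or by attaching a convex uncertainty set to each class and separating the two sets. Kanamori, Takeda and Suzuki proved consistency of the second approach for additive sets, where it is the dual of the first, and proposed to replace other sets by additive ones. We analyze non-additive sets without replacing them. For sets defined by arbitrary convex, law-invariant penalties on the sample weights, we give a necessary and sufficient condition for classification calibration. The relevant property of the penalty is strict Schur convexity. Under this property and two regularity conditions, the kernel algorithm is consistent for every distribution, provided that its norm bound diverges more slowly than the square root of the sample size. We then show that uncertainty sets can do what convex losses cannot. Polytopes defined by the Gini mean difference give a convex objective whose excess bounds the regret in the area under the ROC curve, after a monotone rescaling of the score, linearly and with constant one. No nonnegative convex loss, whether pointwise, pairwise or of any finite order, admits a bound better than the square root.
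\end{abstract}

\section{Introduction}

Most classification algorithms minimize the empirical mean of a convex loss. Their consistency is well understood. In particular, a simple condition on the loss decides whether minimizing it drives the error rate to the Bayes risk \cite{BJM,Steinwart,Zhang}.

A second family of algorithms is geometric. Each class is represented by a convex \emph{uncertainty set}, and the decision function is obtained by separating the two sets. Convex hulls and reduced convex hulls lead to support vector machines \cite{BB,CB}, and ellipsoids lead to the minimax probability machine \cite{Lanckriet}; see \cite{TMK} for a unified treatment. General sets correspond by duality to convex risk measures \cite{GU,Vitt}.

Kanamori, Takeda and Suzuki \cite{KTS} connected the two families. Their sets consist of weighted averages $\sum_i\alpha_ix_i$ whose weights satisfy a constraint of adjustable size. When the constraint is a sum over the samples, its summand is the conjugate of a loss, and they obtained consistency from the theory of losses. A non-additive constraint has in general no such loss. For that case they proposed to \emph{revise} the set into an additive one. Some other non-additive objectives have since been analyzed by reduction to a loss with an auxiliary variable \cite{Fan}. We know of no general answer to two questions raised by this work. Which uncertainty sets are consistent as they stand? Is anything lost by using only those that come from losses?

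This paper addresses both questions for sets that treat the samples of a class symmetrically. We first show that the objective attached to any such sets is controlled by the isotonic regression of the label on the score (Theorem~\ref{thm:conj}). This yields a characterization of calibration (Theorem~\ref{thm:cal}). In terms of the sets, the condition is that making the weights more equal must strictly reduce the size parameter. Consistency of the kernel algorithm follows with no revision (Theorem~\ref{thm:kernel}). For additive sets, the relation between optimal risks, divergences and the comparison of experiments is due to \cite{Blackwell,NWJ}. Thresholding and isotonic regression are used to convert ranking scores in \cite{NA}.

For the second question we consider the area under the ROC curve (AUC). The distribution-free regret bounds known for convex losses of a score are of square-root type \cite{Agarwal,GZ,KDH}, and the pairwise hinge loss is inconsistent \cite{GZ}. Linear bounds are known when a function of two inputs is learned instead \cite{AM,Balcan}. Square-root lower bounds have been proved for other targets, for smooth and locally strongly convex losses \cite{FW} and for proper losses \cite{BT}. We give uncertainty sets with a linear AUC bound (Theorem~\ref{thm:gini}). We also prove a square-root barrier for all nonnegative convex losses of all finite orders, with no smoothness assumption (Theorem~\ref{thm:barrier}). Revision therefore has a real cost.

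Section~\ref{sec:pre} describes the two approaches. Section~\ref{sec:conj} proves the basic inequality, and Section~\ref{sec:cal} characterizes calibration. Section~\ref{sec:kernel} treats the kernel algorithm, Section~\ref{sec:sep} separates uncertainty sets from losses, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

We write $\ind{A}$ for the indicator of $A$ and $z_+=\max\{z,0\}$. The quantile function of a random variable $Z$ is $Z^\uparrow$, and a tilde denotes an independent copy. A variable is \emph{simple} if it takes finitely many values. A \emph{density} is a nonnegative variable of mean one.

\section{Preliminaries}\label{sec:pre}

Let $P$ be a distribution on $\Xcal\times\{+1,-1\}$. Put $Y=\ind{y=+1}$, $\eta(x)=\E[Y|x]$ and $\pi=\E Y$. We assume $0<\pi<1$ throughout. The conditional distributions of $x$ in the two classes are $P_p$ and $P_n$, with expectations $\E_p$ and $\E_n$. The error rate is $\Ecal(f)=P(yf(x)\le0)$, and the Bayes risk is $\Ecal^*=\E\min\{\eta,1-\eta\}$.

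\subsection{Learning with loss functions}

A \emph{convex loss of order $r$} is a function $\Lambda:\R^r\times\{0,1\}^r\to[0,\infty)$ that is convex in its first argument. Its risk is the expectation over $r$ independent samples,
\[
\Lcal(f)=\E\,\Lambda\big((f(x_1),\dots,f(x_r)),(Y_1,\dots,Y_r)\big).
\]
Ordinary losses have order one and pairwise ranking losses have order two.

The quantity $\AUC(f)$ is the probability that a positive sample receives a higher score than an independent negative one, with ties counted as one half. Equivalently,
\begin{equation}\label{eq:auc}
\AUC(f)=\frac12+\frac{\E[(\eta(x)-\eta(\tilde x))\,\sign(f(x)-f(\tilde x))]}{4\pi(1-\pi)}.
\end{equation}
Among the functions of a statistic $S$, it is therefore maximized by $\theta=\E[Y|S]$, with value $\frac12+\E|\theta-\tilde\theta|/(4\pi(1-\pi))$. We put $\AUC^*=\AUC(\eta)$.

\subsection{Learning with uncertainty sets}

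\begin{definition}[penalty]
A penalty is a convex, lower semicontinuous function $D$ from the densities in $L^1[0,1]$ to $[0,\infty]$ such that $D(1)=0$ and $D(W)$ depends only on the law of $W$. It is \emph{superlinear} if $\{D\le c\}$ is uniformly integrable for every $c<\infty$.
\end{definition}

Since only the law matters, $D$ applies to densities on any probability space. Let $M_p,M_n$ be the index sets of the positive and negative training samples, of sizes $m_p,m_n$. A probability vector $\alpha$ on $M_o$ gives the density $m_o\alpha$ with respect to the uniform distribution. For penalties $D_p,D_n$ and a kernel $k$ with reproducing kernel Hilbert space $\Hcal$, define
\[
\Ucal_o[c]=\Big\{\sum_{i\in M_o}\alpha_ik(\cdot,x_i):\ \alpha_i\ge0,\ \sum_{i\in M_o}\alpha_i=1,\ D_o(m_o\alpha)\le c\Big\},\qquad o\in\{p,n\}.
\]
The sets are \emph{additive} when $D_o(W)=\E\phi_o(W)$ for convex functions $\phi_o$. If $\phi_o$ is the conjugate of a finite-valued loss, then $\phi_o(w)/w\to\infty$ and $D_o$ is superlinear. The learning problem of \cite{KTS} is
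\begin{equation}\label{eq:geo}
\min\ c_p+c_n+\lambda\|z_p-z_n\|_\Hcal\quad\text{subject to } z_p\in\Ucal_p[c_p],\ z_n\in\Ucal_n[c_n].
\end{equation}

For a bounded variable $Z$, put $R_o(Z)=\sup_W\{\E[WZ]-D_o(W)\}$, where $W$ ranges over densities. For a bounded measurable function $f$, put
\[
J(f)=R_p(-f(x_p))+R_n(f(x_n)),\qquad x_p\sim P_p,\ x_n\sim P_n,
\]
and let $J^*=\inf_fJ(f)\in[-\infty,0]$. Let $\widehat J$ be the same functional for the empirical class distributions. By the minimax theorem, the value of \eqref{eq:geo} is $-\min\{\widehat J(f):\|f\|_\Hcal\le\lambda\}$. Thus $J$ is the population objective of the geometric method. It is convex, but in general it is not the risk of a loss. It is unchanged when a constant is added to $f$, so the bias term is fitted separately, as in \cite{KTS}.

\subsection{Convex order}

For integrable variables with equal means, write $Z'\preceq Z$ if $\E(Z'-t)_+\le\E(Z-t)_+$ for all $t$. Write $Z'\prec Z$ if, in addition, their laws differ. We use three standard facts.
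\begin{description}
\item[(F1)] Let $I_Z(u)=\int_0^uZ^\uparrow$. For equal means, $Z'\preceq Z$ is equivalent to $I_{Z'}\ge I_Z$, and also to the existence of a coupling with $\E[Z|Z']=Z'$ \cite[Chap.~3]{SS}. A conditional expectation of $Z$ that has the law of $Z$ equals $Z$ almost surely.
\item[(F2)] Every penalty satisfies $D(W')\le D(W)$ when $W'\preceq W$ \cite{Bellini,Dana}.
\item[(F3)] If $\E W'=\E W$ and $(W'-W)(W'-c)\le0$ for a constant $c$, then $W'\preceq W$. Indeed, $(W'-t)_+\le(W-t)_+$ for $t\ge c$, and $(t-W')_+\le(t-W)_+$ for $t\le c$.
\end{description}
They imply that $R_o(Z)$ depends only on the law of $Z$:
\begin{equation}\label{eq:quant}
R_o(Z)=\sup\Big\{\int_0^1wZ^\uparrow-D_o(w):\ w\text{ a nondecreasing density on }[0,1]\Big\}.
\end{equation}
The rearrangement inequality gives one direction. For the other, write $\E[w|Z^\uparrow]=h(Z^\uparrow)$, take $W=h(Z)$ and apply (F2).

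\section{Relation between Uncertainty Sets and Conditional Probabilities}\label{sec:conj}

A probability measure $Q$ is \emph{admissible} for $(P_p,P_n)$ if it is absolutely continuous with respect to both. Its \emph{cost} is $D_p(dQ/dP_p)+D_n(dQ/dP_n)$. Let $v(P_p,P_n)$ be the infimum of the cost, with $\inf\emptyset=\infty$. This is the total size at which the two population sets of reweighted distributions first meet.

For a $[0,1]$-valued variable $\theta$ with law $\mu$ and mean $\pi\in(0,1)$, define
\[
\mu_p(d\theta)=\frac{\theta\,\mu(d\theta)}{\pi},\qquad\mu_n(d\theta)=\frac{(1-\theta)\,\mu(d\theta)}{1-\pi},\qquad V(\theta)=v(\mu_p,\mu_n).
\]
If $\E[Y|\theta]=\theta$, then $\mu_p,\mu_n$ are the laws of $\theta$ in the two classes. The next lemma is a data processing inequality; compare \cite{Lacker}.

\begin{lemma}\label{lem:dpi}
We have $v(P_p,P_n)=V(\eta)$. If $\theta'\preceq\theta$, then $V(\theta')\le V(\theta)$.
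\end{lemma}
\begin{proof}
If $Q$ has densities $W_o$, its image under a statistic $S$ has densities $\E_o[W_o|S]$. By (F2), passing to a statistic does not increase $v$. Conversely, an admissible measure $q\mu$ for the statistic $\eta$ lifts to the measure $q(\eta(x))P(dx)$, which has the same cost. This proves the first claim.

For the second, couple the variables so that $\E[\theta|\theta']=\theta'$. Take $x=(\theta,\theta')$ and $\eta(x)=\theta$. Then $\theta'$ is a statistic with $\E[Y|\theta']=\theta'$, and the first paragraph applies.
\end{proof}

We call the distribution in this proof the \emph{coupled model} of $\theta$ and $\theta'$.

For bounded $f$, let $\eta_f$ be the \emph{isotonic regression} of $Y$ on $f$. It minimizes $\E(Y-\varphi(f))^2$ among the variables $\varphi(f)$ with $\varphi:\R\to[0,1]$ nondecreasing, which form a closed convex subset of $L^2$. Replacing $f$ by $\eta_f$ amounts to taking the convex hull of the ROC curve \cite{FN}. The following properties are classical \cite{Brunk}, and Appendix~\ref{app:conj} includes a proof.

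\begin{lemma}\label{lem:iso}
The variable $\theta=\eta_f$ satisfies $\E[Y|\theta]=\theta$ and $\E[(Y-\theta)f\,|\,\theta]\le0$. Moreover, $\inf_b\Ecal(f+b)\le\E\min\{\theta,1-\theta\}$.
\end{lemma}

The analysis of a loss conditions on $x$, which is not possible for $J$. The next theorem takes the place of that step.

\begin{theorem}\label{thm:conj}
For all penalties $D_p,D_n$ and all distributions $P$, the following hold.
\begin{enumerate}
\item Every bounded measurable $f$ satisfies $-J(f)\le V(\eta_f)\le V(\eta)$.
\item We have $-J^*=V(\eta)$. If this value is finite, some admissible measure attains it.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta=\eta_f$ have law $\mu$. An admissible $Q$ for $(\mu_p,\mu_n)$ can be written as $\theta(1-\theta)q(\theta)\mu(d\theta)$ with $q\ge0$. Its densities are $W_p=\pi(1-\theta)q$ and $W_n=(1-\pi)\theta q$. Regarded as functions of $x$, they are densities under $P_p$ and $P_n$. Since $\E[q|Y-\theta|]=2$ is finite, Lemma~\ref{lem:iso} gives
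\[
\E_p[W_pf]-\E_n[W_nf]=\E[q(\theta)(Y-\theta)f]\le0.
\]
Using $W_p,W_n$ in the definition of $J$, we get $-J(f)\le D_p(W_p)+D_n(W_n)$. Hence $-J(f)\le V(\theta)$. Also $\theta=\E[\eta|\theta]\preceq\eta$, so $V(\theta)\le V(\eta)$. The second statement is proved in Appendix~\ref{app:conj}.
\end{proof}

\section{Calibration of Uncertainty Sets}\label{sec:cal}

\begin{definition}[calibration]
The pair $(D_p,D_n)$ is calibrated if, for every input space, every $P$ and every sequence of bounded measurable functions $f_k$,
\[
J(f_k)\to J^*\quad\Longrightarrow\quad\inf_b\Ecal(f_k+b)\to\Ecal^*.
\]
It is calibrated on finite spaces if this holds whenever $\Xcal$ is finite.
\end{definition}

\begin{definition}[strict Schur convexity]
A penalty $D$ is strictly Schur-convex if it is finite on bounded densities and $D(W')<D(W)$ whenever $W'\prec W$ and $D(W)<\infty$. It is strictly Schur-convex on simple densities if these requirements hold for simple $W,W'$.
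\end{definition}

The first main theorem follows. Its proof is in Appendix~\ref{app:cal}.

\begin{theorem}\label{thm:cal}
Let $D_p,D_n$ be penalties.
\begin{enumerate}
\item The pair is calibrated if and only if $V(\theta')<V(\theta)$ whenever $\theta'\prec\theta$. In that case, $J(f_k)\to J^*$ implies $\E(\eta_{f_k}-\eta)^2\to0$.
\item If both penalties are strictly Schur-convex, the pair is calibrated.
\item Suppose that both penalties are superlinear. Then the pair is calibrated on finite spaces if and only if both are strictly Schur-convex on simple densities.
\end{enumerate}
\end{theorem}

Each of our sets is built from its own class, so $J$ does not depend on $\pi$. This is why calibration forces the score to recover the whole ordering of $\eta$. The additive sets of \cite{KTS} may also depend on the class proportions, and the necessity statements do not apply to such dependence.

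\begin{example}[fixed sets]
A set that does not grow with $c$ has a penalty with values in $\{0,\infty\}$. If both sets are of this kind, $V$ takes at most two values. By the first statement, no pair of fixed sets is calibrated. This gives a precise form to the observation in \cite{KTS} that a size parameter is needed.
\end{example}

\begin{example}[reduced convex hulls]
The penalty $D(W)=\esssup W-1$ gives reduced convex hulls of variable size. It is superlinear, and it is unchanged by averaging weights below the maximum. By the third statement, $(D,D)$ is not calibrated. A size parameter alone is therefore not enough.
\end{example}

\begin{example}[calibrated sets]\label{ex:good}
The penalties $\E[W\log W]$ and $\|W-1\|_q$, $1<q<\infty$, are strictly Schur-convex and superlinear. The maximum of two such penalties has the same properties, so the corresponding sets may be intersected. One may also add any penalty that is finite on bounded densities, such as a multiple of $\E|W-\tilde W|$. These operations do not in general preserve additivity, but the resulting sets are calibrated.
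\end{example}

\section{Consistency of the Kernel-based Learning Algorithm}\label{sec:kernel}

The algorithm uses independent i.i.d.\ samples $T_1$ and $T_2$, of sizes $m$ and $m'$.
\begin{description}
\item[Step 1.] Construct the sets from $T_1$, and let $\widehat f$ be a measurably chosen minimizer of $\widehat J$ over $\|f\|_\Hcal\le\lambda_m$.
\item[Step 2.] Let $\widehat b$ minimize the empirical error rate of $\widehat f+b$ on $T_2$.
\end{description}
If \eqref{eq:geo} has a solution with $z_p\ne z_n$, the saddle point condition gives $\widehat f=\lambda_m(z_p-z_n)/\|z_p-z_n\|_\Hcal$, which is the estimator of \cite{KTS}. When $z_p=z_n$, we keep a minimizer of $\widehat J$, whereas \cite{KTS} returns zero.

\begin{assumption}[kernel]\label{as:kernel}
The space $\Xcal$ is compact and metric. The kernel is continuous, $k(x,x)\le K^2$, and $\Hcal$ is dense in $C(\Xcal)$.
\end{assumption}

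\begin{assumption}[regularity]\label{as:reg}\quad
\begin{enumerate}
\item If $D_o(W)<\infty$ and events $A_j$ increase to an event of probability one, then $D_o\big(W\ind{A_j}/\E[W\ind{A_j}]\big)\to D_o(W)$, for $o\in\{p,n\}$.
\item Either both penalties are superlinear, or $0<\eta<1$ almost surely.
\end{enumerate}
\end{assumption}

The first condition says that discarding a vanishing fraction of a class costs nothing in the limit. Superlinearity says that concentrating weight on a vanishing fraction has unbounded cost. The explicit penalties in Example~\ref{ex:good}, their maxima, and their sums with multiples of $\E|W-\tilde W|$ have both properties. For them the next theorem holds for every distribution.

\begin{theorem}\label{thm:kernel}
Let $(D_p,D_n)$ be calibrated, and let Assumptions~\ref{as:kernel} and~\ref{as:reg} hold. If $\lambda_m\to\infty$ and $\lambda_m/\sqrt m\to0$, then
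\[
\Ecal(\widehat f+\widehat b)\to\Ecal^*\qquad\text{and}\qquad\|\eta_{\widehat f}-\eta\|_{L^2(P)}\to0
\]
in probability as $m,m'\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:kernel}. The range of $\lambda_m$ does not depend on the sets, because the proof needs uniform convergence only for bounded weights.

\section{Separation between Uncertainty Sets and Loss Functions}\label{sec:sep}

\subsection{A linear bound for Gini sets}

For a density $W$, let
\[
G(W)=\frac14\E|W-\tilde W|=\frac12-\frac12\E\min\{W,\tilde W\}=\frac12-\int_0^1I_W(u)\,du.
\]
This function is convex, continuous in $L^1$ and smaller than $1/2$. By (F1) it is strictly Schur-convex. Define
\begin{equation}\label{eq:gini}
D_p=-\log(1-2G),\qquad D_n=G.
\end{equation}
Both penalties give the same family of polytopes, defined by an upper bound on $\sum_{i,j}|\alpha_i-\alpha_j|$, and differ only in how size is measured. The pair is calibrated, and Theorem~\ref{thm:kernel} applies to it when $0<\eta<1$ almost surely.

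The choice of $D_n$ follows the idea of obtaining a surrogate by conjugating the optimal value of the target \cite{DKR,NBR}. Here the conjugate is taken over a whole class distribution.

\begin{theorem}\label{thm:gini}
For the penalties \eqref{eq:gini}, every distribution and every bounded measurable $f$,
\[
\AUC^*-\AUC(\eta_f)\le J(f)-J^*.
\]
If $\eta<1$ almost surely, then also $-J^*=\AUC^*-\frac12$.
\end{theorem}
\begin{proof}
Let $a(Q,Q')$ be the largest AUC when the positive class has law $Q$ and the negative class has law $Q'$. The AUC of a fixed score is the integral of a $[0,1]$-valued function against $Q$. Hence $a$ is $1$-Lipschitz in $Q$ for the total variation distance. If $W=dQ/dQ'$, the AUC of a score $g$ is $\frac12+\frac14\E_{Q'}[(W-\tilde W)\sign(g-\tilde g)]$. Therefore
\[
a(Q,Q')=\tfrac12+G(W),\qquad 2G(W)\ge\tfrac12\E_{Q'}|W-1|=\TV(Q,Q'),
\]
where the inequality is Jensen's.

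We compute $V(\theta)$. Put $u=\mu_p(\theta<1)$ and $e=1-a(\mu_p,\mu_n)$. If $u=0$, then $V(\theta)=\infty$. Otherwise $\nu=\mu_p(\cdot\,|\,\theta<1)$ is admissible, and every admissible $Q$ has a density $U=dQ/d\nu$. Since $1-2G(W)=\E\min\{W,\tilde W\}$, we have $1-2G(dQ/d\mu_p)=u(1-2G(U))$. It follows that
\begin{align*}
D_p(dQ/d\mu_p)&=-\log u-\log(1-2G(U))\ge-\log u+\TV(Q,\nu),\\
D_n(dQ/d\mu_n)&=a(Q,\mu_n)-\tfrac12\ge a(\nu,\mu_n)-\tfrac12-\TV(Q,\nu).
\end{align*}
Thus $Q=\nu$ is optimal. The score $\theta$ maximizes the AUC for both $(\mu_p,\mu_n)$ and $(\nu,\mu_n)$, and a positive sample with $\theta=1$ wins every comparison. So $e=u(1-a(\nu,\mu_n))\le u/2$, and
\[
V(\theta)=F(u,e):=\frac12-\log u-\frac eu.
\]
Taking $\theta=\eta$ and $u=1$ proves the last claim of the theorem.

Let $(u,e)$ belong to $\eta$ and $(u',e')$ to $\eta_f$. If $u=0$, then $J^*=-\infty$ and there is nothing to prove. Otherwise $u\le u'\le1$, because $\eta_f=1$ implies $\eta=1$, and $e\le e'$. The function $F(\cdot,e)$ is nonincreasing on $[u,1]$. By Theorem~\ref{thm:conj},
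\[
J(f)-J^*\ge F(u,e)-F(u',e')\ge F(u',e)-F(u',e')\ge e'-e.
\]
Finally, $e'-e=\AUC^*-\AUC(\eta_f)$.
\end{proof}

\subsection{A square-root barrier for losses}

The second main theorem shows that no convex loss has a comparable bound, even if the score may be transformed arbitrarily. The proof is in Appendix~\ref{app:barrier}.

\begin{theorem}\label{thm:barrier}
For every convex loss of any finite order, there exist $C<\infty$, positive numbers $\varepsilon_k\to0$, distributions $P_k$ on three points with $\frac14\le\eta\le\frac34$, and scores $f_k$ such that, under $P_k$,
\[
\Lcal(f_k)-\inf_f\Lcal(f)\le C\varepsilon_k^2\qquad\text{and}\qquad\AUC^*-\AUC(\varphi\circ f_k)\ge\varepsilon_k
\]
for every $\varphi:\R\to\R$.
\end{theorem}

The exponent is sharp, since the logistic loss has a square-root upper bound \cite{Agarwal}.

The objective $-2\rho+\E\ell(\rho-yf(x))$ of \cite{KTS} has an additional variable $\rho$, but it meets the same barrier for a simpler reason. Let $h(t)$ be its infimum on a one-point space with $\eta=t$. This function is concave, and it is finite on $(0,1)$ under the assumptions of \cite[Lemma~2]{KTS}. Take two equally likely points with $\eta=t\pm\varepsilon$. The infimum over constant scores is $h(t)$. The unrestricted infimum is at least $(h(t+\varepsilon)+h(t-\varepsilon))/2$, which is $h(t)-O(\varepsilon^2)$ for almost every $t$. Yet a constant score has AUC regret at least $\varepsilon$.

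\begin{example}[effect of revision]
The revision in \cite{KTS} uses only the values of the constraint at constant weight vectors. The function $\sum_{i,j}|\alpha_i-\alpha_j|$ vanishes there. Revision thus turns the sets \eqref{eq:gini} into the two convex hulls, which are fixed sets and are not calibrated.
\end{example}

\section{Conclusion}\label{sec:concl}

Learning with uncertainty sets can be analyzed without a loss function. Calibration holds exactly when the size at which the two sets meet decreases with every loss of information about the label, and strict Schur convexity guarantees this. Non-additive sets also attain a regret bound that no convex loss of finite order attains.

The results have three limits. The criterion in terms of $V$ is exact on all spaces, but the criterion in terms of the individual penalties is shown to be necessary only on simple densities and for superlinear penalties. The necessity statements concern minimizing sequences, as in \cite{BJM}, and not the output of a particular kernel. Finally, sets with signed weights, such as the full ellipsoids of \cite{Lanckriet}, are not covered.

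\appendix

\section{Proofs of Lemma~\ref{lem:iso} and Theorem~\ref{thm:conj}}\label{app:conj}

\subsection{Proof of Lemma~\ref{lem:iso}}

Clipping to $[0,1]$ does not increase the squared error, so $\theta$ is optimal among all bounded nondecreasing functions of $f$. For Lipschitz $\psi$ and small $|s|$, the variable $\theta+s\psi(\theta)$ is such a function. Hence $\E[(Y-\theta)\psi(\theta)]=0$, which gives $\E[Y|\theta]=\theta$. The perturbation $\theta+sg(f)$ with $s\ge0$ gives $\E[(Y-\theta)g(f)]\le0$ for every bounded nondecreasing $g$.

Let $|f|\le A$ and let $B$ be an interval. Consider the variable that equals $-A$ when $\theta$ is below $B$, equals $f$ when $\theta\in B$, and equals $A$ when $\theta$ is above $B$. It is a nondecreasing function of $f$. Hence $\E[(Y-\theta)f\ind{\theta\in B}]\le0$. This extends from intervals to Borel sets and proves the second claim.

Finally, $\{\theta>1/2\}$ has the form $\{f>t\}$ or $\{f\ge t\}$. Predicting $+1$ on this set has error rate $\E\min\{\theta,1-\theta\}$. That error rate is the limit of $\Ecal(f-t_j)$ for thresholds $t_j$ approaching $t$ from the appropriate side. \qed

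\subsection{Proof of the second statement of Theorem~\ref{thm:conj}}

We already know that $-J^*\le V(\eta)$. Assume $-J^*<\infty$. It suffices to find an admissible measure of cost at most $-J^*$.

Let $\mu$ be the law of $\eta$. Partition $[0,1]$ into $\{0\}$, $\{1\}$ and the \emph{interior cells}, which are the intersections of $(0,1)$ with the half-open dyadic intervals of length $2^{-k}$. Discard cells of $\mu$-measure zero, and let $S_k$ be the cell containing $\eta$. For functions $f$ of $S_k$, the finite-dimensional minimax theorem gives
\[
\max_{|f|\le A}\{-J(f)\}=\min_{Q_p,Q_n}\big\{D_p(dQ_p/d\mu_p)+D_n(dQ_n/d\mu_n)+A\|Q_p-Q_n\|_1\big\},
\]
where $Q_o\ll\mu_o$ are distributions on the cells. The left side is at most $-J^*$. Let $A\to\infty$. By compactness and lower semicontinuity, some admissible distribution on the cells has cost at most $-J^*$. In particular, $\mu((0,1))>0$.

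Among these distributions, choose $Q_k$ whose densities $W_p^k,W_n^k$ minimize $\E_p(W_p^k)^2+\E_n(W_n^k)^2$. We claim that, on the interior cells, $W_p^k$ is nonincreasing and $W_n^k$ is nondecreasing. On a cell $i$ we have $W_n^k(i)=W_p^k(i)\mu_p(i)/\mu_n(i)$, and the last ratio increases with $i$. If the claim failed for two cells, both densities would be strictly larger on one of them than on the other. Move a little mass from that cell to the other. By (F3) and (F2) the cost does not increase, while both second moments decrease. This is a contradiction.

Fix $t\in(0,1)$ with $\mu((0,t])>0$ and $\mu([t,1))>0$. Monotonicity gives $W_p^k\le1/\mu_p((0,t])$ on interior cells that meet $[t,1)$. It also gives $W_n^k\le1/\mu_n([t,1))$ on interior cells that meet $(0,t]$. Hence the step functions $q_k=Q_k(i)/\mu(i)$ are bounded uniformly in $k$. They vanish on $\{0,1\}$. A subsequence converges weak$^*$ in $L^\infty(\mu)$ to some $q$, and $Q=q\mu$ is admissible.

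For bounded $g$, martingale convergence gives $\E_o[g|S_k]\to g$ boundedly and $\mu$-almost everywhere on $(0,1)$. Along the subsequence,
\[
\E_o[W_o^kg]=\int q_k\,\E_o[g|S_k]\,d\mu\longrightarrow\int g\,dQ.
\]
Thus $W_o^k\to dQ/d\mu_o$ weakly in $L^1(\mu_o)$. Convex lower semicontinuous functions are weakly lower semicontinuous, so $Q$ has cost at most $-J^*$. \qed

\section{Proof of Theorem~\ref{thm:cal}}\label{app:cal}

The function $V$ is not assumed to be continuous. The following lemma makes continuity unnecessary.

\begin{lemma}\label{lem:cut}
Suppose that $\theta_k\preceq\eta$ and that $\theta_k$ does not converge in law to $\eta$. Then there is $\theta'\prec\eta$ with $\theta_k\preceq\theta'$ for infinitely many $k$. If $\eta$ is simple, $\theta'$ can be chosen simple.
\end{lemma}
\begin{proof}
The functions $I_{\theta_k}\ge I_\eta$ are convex with slopes in $[0,1]$. A subsequence converges uniformly to a convex function $I\ge I_\eta$ with $I(u_0)>I_\eta(u_0)$ for some $u_0\in(0,1)$. Lower a supporting line of $I$ at $u_0$ by half of this gap, and call the result $l$. Then $\max\{I_\eta,l\}$ is convex, has slopes in $[0,1]$, agrees with $I_\eta$ at $0$ and $1$, and differs from it at $u_0$. It therefore equals $I_{\theta'}$ for some $\theta'\prec\eta$. It lies below $I_{\theta_k}$ eventually along the subsequence, and it is piecewise linear when $I_\eta$ is.
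\end{proof}

\subsection{The first statement}

Assume the strict inequality for $V$, and let $J(f_k)\to J^*$. By Theorem~\ref{thm:conj}, $\theta_k=\eta_{f_k}$ satisfies $V(\theta_k)\to V(\eta)$. If $\theta_k$ did not converge in law to $\eta$, Lemmas~\ref{lem:cut} and~\ref{lem:dpi} would give $V(\theta_k)\le V(\theta')<V(\eta)$ infinitely often. Hence it converges in law. Lemma~\ref{lem:iso} now gives $\inf_b\Ecal(f_k+b)\to\Ecal^*$, and
\[
\E(\eta-\theta_k)^2=\E\eta^2-\E\theta_k^2\to0.
\]

Conversely, let $\theta'\prec\theta$ and $V(\theta')=V(\theta)$. Work in the coupled model. By Theorem~\ref{thm:conj}, applied to the input $\theta'$ and to the input $(\theta,\theta')$, there are functions $f_k$ of $\theta'$ with $J(f_k)\to J^*$. Choose $t\in(0,1)$ with $\E(\theta'-t)_+<\E(\theta-t)_+$. Since the means agree,
\[
\E\min\{(1-t)\theta',t(1-\theta')\}>\E\min\{(1-t)\theta,t(1-\theta)\}.
\]
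Keep $P_p,P_n$ and change the ratio of the class probabilities to $(1-t)\pi:t(1-\pi)$. This does not change $J$. Up to a common positive factor, the left side is the least error rate of a rule based on $\theta'$, and the right side is the Bayes risk. Calibration therefore fails.

The same arguments show that calibration on finite spaces is equivalent to the strict inequality for simple $\theta'\prec\theta$.

\subsection{The second statement}

Let $\theta'\prec\theta$, and let $\mu'$ be the law of $\theta'$. A $\{0,1\}$-valued variable is maximal in the convex order among $[0,1]$-valued variables, so $\mu'((0,1))>0$. Conditioning $\mu'$ on a suitable compact subinterval of $(0,1)$ gives an admissible measure with bounded densities. Thus $V(\theta')<\infty$.

Suppose that $V(\theta)=V(\theta')$. In the coupled model take an optimal $Q$, with densities $W_o$. Its image $Q'$ under $\theta'$ has densities $W_o'=\E_o[W_o|\theta']$. Equality of the two values implies that $Q'$ is optimal and that $D_o(W_o')=D_o(W_o)$ for both classes. By strict Schur convexity and (F1), $W_o=W_o'$ holds $P_o$-almost surely.

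We claim that $W_p'$ and $W_n'$ are positive $\mu'$-almost everywhere on $(0,1)$. Otherwise there is a set $A$, contained in a compact subinterval of $(0,1)$, with $\mu'(A)>0=Q'(A)$. Choose $c>0$ such that $B=\{W_p'>2c,\ W_n'>2c\}$ has $Q'(B)>0$. For small $s>0$, the measure
\[
Q'+s\big(\mu'(\cdot|A)-Q'(\cdot|B)\big)
\]
is admissible, and both of its densities are at most $c$ on $A$ and at least $c$ on $B$. By (F3), they precede $W_p'$ and $W_n'$ in the convex order. They do so strictly, because their zero sets have smaller probability. The cost therefore decreases, which contradicts optimality and proves the claim.

On $\{0<\theta'<1\}$ we now have
\[
W_p'\,\frac{\theta}{\pi}=\frac{dQ}{dP}=W_n'\,\frac{1-\theta}{1-\pi},
\]
where $W_p',W_n'$ are positive functions of $\theta'$. So $\theta$ is a function of $\theta'$ on this event, and $\theta=\E[\theta|\theta']=\theta'$ there. On $\{\theta'\in\{0,1\}\}$ the equality $\theta=\theta'$ is automatic. This contradicts $\theta'\prec\theta$, and the first statement gives calibration.

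\subsection{The third statement}

If $\theta,\theta'$ are simple, the preceding proof involves only simple densities. This proves sufficiency.

For necessity, suppose that $D_p$ is not strictly Schur-convex on simple densities; the case of $D_n$ is symmetric. It suffices to construct $(P_p,P_n)$ on a finite set and a statistic $S$ that preserves $v$, although the likelihood ratio is not a function of $S$. Then $\E[Y|S]\prec\eta$, and the two variables have the same value of $V$.

\paragraph{Infinite values.} Suppose that $D_p(W)=\infty$ for a simple density $W\le M$, where $M>1$. For an event $A$ of probability $1/M$, we have $W\preceq M\ind{A}\preceq U$ for every density $U$ supported on $A$. Hence $D_p(U)=\infty$. Take
\[
P_p=\Big(\frac1{2M},\frac1{2M},1-\frac1M\Big),\qquad P_n=\Big(\frac13,\frac23,0\Big).
\]
Then $v=\infty$ both before and after merging the first two points, whose likelihood ratios differ.

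\paragraph{Equal finite values.} Now let $D_p$ be finite on simple densities, and let $D_p(W')=D_p(W)$ for simple $W'\prec W$. Let $P_p$ be the law of a coupling $(W,W')$ with $\E[W|W']=W'$. Put $Q=WP_p$ and $S=W'$, and let $P_p',Q'$ be the images of $P_p,Q$ under $S$. Let $\Delta$ be the simplex of distributions on the support of $Q'$.

We first find $P_n'\in\Delta$ of full support such that $Q'$ is optimal for $(P_p',P_n')$. The convex function $\beta\mapsto D_p(d\beta/dP_p')$ is finite on $\Delta$, so it has a subgradient $-g$ at the relative interior point $Q'$. For small $\epsilon>0$, let $\Delta_\epsilon=\{\nu\in\Delta:\nu_i\ge\epsilon\text{ for all }i\}$, and define
\[
\Gamma(\nu)=\argmax_{\beta\in\Delta}\big\{\langle g,\beta\rangle-D_n(d\beta/d\nu)\big\},\qquad\nu\in\Delta_\epsilon.
\]
These sets are nonempty, compact and convex. The objective is jointly upper semicontinuous, because $d\beta/d\nu$, represented as a step function on $[0,1]$, depends continuously in $L^1$ on $(\nu,\beta)$. The maximum value is lower semicontinuous in $\nu$ by \eqref{eq:quant}. Hence $\Gamma$ has a closed graph. Kakutani's theorem on $\Delta_\epsilon\times\Delta$ gives a pair with
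\[
\beta\in\Gamma(\nu),\qquad\nu\in\argmax_{\nu'\in\Delta_\epsilon}\langle\nu',Q'-\beta\rangle.
\]

If $\beta\ne Q'$, some coordinate has $\beta_i>Q_i'$, and the second condition forces $\nu_i=\epsilon$. On the other hand, comparison with the candidate $\nu$ gives $D_n(d\beta/d\nu)\le\max g-\min g$. This bound does not depend on $\epsilon$. By superlinearity, for small $\epsilon$ the equality $\nu_i=\epsilon$ implies $\beta_i<\min_jQ_j'$, a contradiction. So $\beta=Q'$, and we put $P_n'=\nu$. Adding the subgradient inequality for $D_p$ to the inequality that defines $\Gamma(\nu)$ shows that $Q'$ is optimal.

Finally, let $P_n$ have $S$-marginal $P_n'$ and the same conditional law given $S$ as $Q$. Then $dQ/dP_n=(dQ'/dP_n')(S)$. Since $D_p(W)=D_p(W')$, the measures $Q$ and $Q'$ have the same cost, so $S$ preserves $v$. But $dP_n/dP_p=W\cdot(dP_n'/dQ')(S)$ on $\{S>0\}$. This is not a function of $S$, because $W\ne W'$ with positive probability on that event. \qed

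\section{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

\begin{lemma}\label{lem:usc}
Let $|Z_j|,|Z|\le A$ and $Z_j\to Z$ in law. If $D_o$ is superlinear, or if $\limsup_j\esssup Z_j\le\esssup Z$, then $\limsup_jR_o(Z_j)\le R_o(Z)$.
\end{lemma}
\begin{proof}
In \eqref{eq:quant}, only densities with $D_o(w)\le2A$ matter. It is enough to bound $\int w(Z_j^\uparrow-Z^\uparrow)$ uniformly over these $w$. The difference of the quantile functions is bounded and tends to zero in $L^1$. In the first case, uniform integrability finishes the proof.

In the second case, fix $\epsilon>0$. There is $u_0<1$ such that $Z_j^\uparrow-Z^\uparrow\le\epsilon$ on $[u_0,1)$ for large $j$. A nondecreasing density is at most $1/(1-u_0)$ on $[0,u_0]$. The integral is therefore at most $\epsilon+\|Z_j^\uparrow-Z^\uparrow\|_1/(1-u_0)$.
\end{proof}

We regard $T_1$ as the first $m$ terms of an infinite i.i.d.\ sequence.

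\paragraph{The empirical optimum.} Let $g$ be bounded and measurable. By Lusin's theorem and Assumption~\ref{as:kernel}, there are $g_j\in\Hcal$ that converge to $g$ in probability and satisfy
\[
\essinf g-1/j\le g_j\le\esssup g+1/j.
\]
If $0<\eta<1$ almost surely, these essential bounds are the same under $P_p$ and $P_n$. In either case of Assumption~\ref{as:reg}(2), Lemma~\ref{lem:usc} gives $\limsup_jJ(g_j)\le J(g)$. Hence $\inf_{f\in\Hcal}J(f)=J^*$.

For fixed $f\in\Hcal$, the empirical laws of $f$ in each class converge almost surely, and the sample values lie within the essential bounds. Lemma~\ref{lem:usc} gives $\limsup_m\widehat J(f)\le J(f)$ almost surely. Apply this to a minimizing sequence in $\Hcal$. Since $\lambda_m\to\infty$,
\begin{equation}\label{eq:emp}
\liminf_m\{-\widehat J(\widehat f)\}\ge-J^*=V(\eta)\qquad\text{almost surely.}
\end{equation}

\paragraph{Bounded weights.} For an integer $M\ge1$, let $D_o^M$ equal $D_o$ on densities bounded by $M$, and $\infty$ elsewhere. This is again a penalty. Denote the associated objects by $R_o^M,J^M,\widehat J^M,V^M$. Clearly $\widehat J^M\le\widehat J$.

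A nondecreasing density $w\le M$ is a mixture, of total weight at most $M$, of indicators of intervals $[u,1]$. For $|Z|\le A$ we have
\[
\int_u^1Z^\uparrow=\min_{|t|\le A}\{(1-u)t+\E(Z-t)_+\}.
\]
Therefore \eqref{eq:quant} gives $|J^M(f)-\widehat J^M(f)|\le M\delta_m$ for all $\|f\|_\Hcal\le\lambda_m$, where
\[
\delta_m=\sum_{o\in\{p,n\}}\ \sup_{\|f\|_\Hcal\le\lambda_m,\ |t|\le K\lambda_m}\Big|\frac1{m_o}\sum_{i\in M_o}(f(x_i)-t)_+-\E_o(f-t)_+\Big|.
\]
Given the labels, symmetrization and the contraction inequality \cite[Theorem~4.12]{LT} bound the expectation of each supremum by $8K\lambda_m/\sqrt{m_o}$. Thus $\delta_m\to0$ in probability. By Theorem~\ref{thm:conj} for the truncated penalties,
\begin{equation}\label{eq:trunc}
V^M(\eta_{\widehat f})\ge-J^M(\widehat f)\ge-\widehat J(\widehat f)-M\delta_m.
\end{equation}

We also have $V^M(\theta)\downarrow V(\theta)$ for every $\theta$. To see this, take an admissible $Q$ of finite cost and condition it on the event that both of its densities are at most $j$. The conditioned measure has bounded densities. By Assumption~\ref{as:reg}(1), its cost tends to that of $Q$.

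\paragraph{Convergence.} Every subsequence has a further subsequence along which $\delta_m\to0$ almost surely. Along it, \eqref{eq:emp} and \eqref{eq:trunc} give, almost surely,
\[
\liminf_mV^M(\eta_{\widehat f})\ge V(\eta)\qquad\text{for every }M.
\]
Fix such a sample path. If $\eta_{\widehat f}$ did not converge in law to $\eta$, Lemmas~\ref{lem:cut} and~\ref{lem:dpi} would give $\theta'\prec\eta$ with $V^M(\theta')\ge V(\eta)$ for every $M$. Then $V(\theta')\ge V(\eta)$, contrary to Theorem~\ref{thm:cal}. As in Appendix~\ref{app:cal}, convergence in law gives $\|\eta_{\widehat f}-\eta\|_{L^2(P)}\to0$ and $\inf_b\Ecal(\widehat f+b)\to\Ecal^*$. Both limits therefore hold in probability for the full sequence.

Given $T_1$, the rules $\widehat f+b$ are thresholds of one fixed function. Their empirical error rates on $T_2$ converge uniformly in $b$, at a rate independent of $\widehat f$. Hence $\Ecal(\widehat f+\widehat b)-\inf_b\Ecal(\widehat f+b)\to0$ in probability. \qed

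\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

\subsection{The distributions}

Let $\Xcal=\{0,1,2\}$ have masses $(1-\delta,\delta/2,\delta/2)$, where $0<\delta\le1/2$. For $|t-\frac12|<\frac1{16}$ and $e=(e_1,e_2)\in[-\frac18,\frac18]^2$, put
\[
\eta(0)=\tfrac12,\qquad\eta(1)=t+e_1,\qquad\eta(2)=t+e_2.
\]
Write $\E_e$ and $\Lcal_e$ for the expectation and the risk. Call $f$ \emph{tied} if $f(1)=f(2)$, and let $h(t)$ be the infimum of $\Lcal_0$ over tied scores. For tied $f$, we have $\Lcal_{(\varepsilon,-\varepsilon)}(f)=\Lcal_0(f)$. Hence the infimum of the excess risk over tied scores at $e=(\varepsilon,-\varepsilon)$ is
\[
\Omega(\delta,t,\varepsilon)=h(t)-\inf_f\Lcal_{(\varepsilon,-\varepsilon)}(f).
\]
Every transformation of a tied score is tied. By \eqref{eq:auc} and $4\pi(1-\pi)\le1$, its AUC regret is at least
\begin{equation}\label{eq:reg}
\delta^2\varepsilon+2\delta(1-\delta)\big(\varepsilon-|t-\tfrac12|\big)_+.
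\end{equation}
This is at least $\delta/16$ when $\varepsilon=1/8$. It therefore suffices to prove one of the following alternatives.
\begin{description}
\item[(A)] For some $\delta$ and $t$, we have $\Omega(\delta,t,\varepsilon)=O(\varepsilon^2)$ as $\varepsilon\to0$.
\item[(B)] For some choice of $t=t(\delta)$, we have $\Omega(\delta,t,1/8)=O(\delta^2)$ as $\delta\to0$.
\end{description}

\subsection{Reduction to bounded scores}

Averaging over permutations of the $r$ samples does not change the risk. So we may assume that $\bar\Lambda(s)=\sum_{Y\in\{0,1\}^r}\Lambda(s,Y)$ is symmetric. Call $d\ne0$ a recession direction if $\bar\Lambda$ is bounded on a ray with direction $d$. Since $0\le\Lambda\le\bar\Lambda$, every $\Lambda(\cdot,Y)$ is then nonincreasing along every line with direction $d$ \cite[Theorem~8.6]{Rock}. Any limiting direction of an unbounded sequence in a sublevel set of $\bar\Lambda$ is a recession direction.

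Let $\one=(1,\dots,1)$. If $\one$ or $-\one$ is a recession direction, replace $\Lambda(s,Y)$ by its limit along that direction. The new loss is nonnegative, convex and invariant under shifts by $\one$. It has the same infima over tied scores and over all scores. In this case we normalize $f(0)=0$. In the other case, $\bar\Lambda(s\one)\to\infty$ as $|s|\to\infty$.

Suppose that $(1,0,\dots,0)$ or its negative is now a recession direction. By symmetry, the loss is monotone in the same sense in all coordinates. One of the constants $\max f$ and $\min f$ is then at least as good as $f$, so $\Omega=0$ and (A) holds. We exclude this case from here on.

Both infima may be restricted to scores $f$ whose risk is at most that of the constant $0$ and that of the constant $f(0)$. The first comparison gives
\[
4^{-r}\bar\Lambda(f(0)\one)\le\bar\Lambda(0),
\]
so $f(0)$ is bounded in either case. In the second comparison, cancel the contribution of the input tuple $(0,\dots,0)$. For $i=1,2$ we obtain
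\[
\frac\delta2\,4^{-r}\,\bar\Lambda(f(i),f(0),\dots,f(0))\le r\delta\,\bar\Lambda(f(0)\one).
\]
Thus $f(1)$ and $f(2)$ are bounded too. Both infima are attained in $[-A,A]^3$, with $A$ independent of $\delta,t,e$. All scores below lie in this cube.

\subsection{Expansion at a tied minimizer}

For fixed $\delta$, the function $h$ is a minimum of polynomials in $t$ with uniformly bounded second derivatives. It is thus a concave function plus a quadratic, and it has a second-order expansion almost everywhere. For each $\delta$, fix such a point $t$ and a tied minimizer $f^\circ$.

Write $x=(x_1,\dots,x_r)$ and $Y=(Y_1,\dots,Y_r)$, and apply functions to $x$ coordinatewise. Put $N_l=\ind{x_l\ne0}$. The optimality condition for $f^\circ$ and the subdifferential sum rule \cite[Theorems~23.8 and~23.9]{Rock} give subgradients $\gamma=\gamma(N,Y)\in\partial\Lambda(f^\circ(x),Y)$ such that
\begin{equation}\label{eq:foc}
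\E_0\langle\gamma,g(x)\rangle=0
\end{equation}
for every tied $g$. At $e=0$, given $(N,Y)$, the nonzero $x_l$ are independent and uniform on $\{1,2\}$. Hence \eqref{eq:foc} holds for every $g$. The vectors $\gamma$ are bounded uniformly in $\delta$ and $t$, because $f^\circ$ is. Below, $C_0$ denotes constants that depend only on the loss.

For a score $f=f^\circ+g$, write $g_i=g(i)$ and define
\[
B_g=\Lambda(f(x),Y)-\Lambda(f^\circ(x),Y)-\langle\gamma,g(x)\rangle\ge0,\qquad B(g)=\E_0B_g.
\]
Put $\zeta_l=(Y_l-t)/(t(1-t))$ and $e_0=0$. The density of the $r$ samples at $e$, relative to $e=0$, is $\prod_l(1+e_{x_l}\zeta_l)$. Each factor lies in $[1/2,2]$, so
\[
2^{-r}B(g)\le\E_eB_g\le2^rB(g).
\]
Terms of degree two or more in the product require two nonzero inputs. With \eqref{eq:foc}, this gives
\begin{equation}\label{eq:exp}
\Big|\Lcal_e(f)-\Lcal_e(f^\circ)-\E_eB_g-\E_0\Big[\langle\gamma,g(x)\rangle\sum_le_{x_l}\zeta_l\Big]\Big|\le C_0\delta^2\|e\|^2.
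\end{equation}
Define
\[
\sigma=\sum_l\E_0[\gamma_l\zeta_lN_l],\qquad\xi=\sum_{l,j}\E_0[\gamma_j\zeta_lN_lN_j],\qquad\xi_0=\sum_{l,j}\E_0[\gamma_j\zeta_lN_l(1-N_j)].
\]
The diagonal terms of $\xi$ sum to $\sigma$, so
\begin{equation}\label{eq:cross}
|\xi-\sigma|\le C_0\delta^2.
\end{equation}

For $e=(\varepsilon,-\varepsilon)$, the variable $e_{x_l}$ has mean zero given $(N,Y)$ and the other inputs. The last expectation in \eqref{eq:exp} is then $\varepsilon\sigma(g_1-g_2)/2$. Since $\Lcal_e(f^\circ)=h(t)$,
\begin{equation}\label{eq:gain}
\Omega(\delta,t,\varepsilon)\le\max_{g}\Big\{\frac{\varepsilon|\sigma|}2|g_1-g_2|-2^{-r}B(g)\Big\}+C_0\delta^2\varepsilon^2,
\end{equation}
where $f^\circ+g$ ranges over the cube.

\subsection{The two alternatives}

Suppose first that $\xi=0$ for every $\delta$. Then $|\sigma|\le C_0\delta^2$ by \eqref{eq:cross}. Since $g$ is bounded and $B(g)\ge0$, inequality \eqref{eq:gain} proves (B).

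Otherwise, fix $\delta$ with $\xi\ne0$. The constants $C$ below may depend on it. The polynomial $s\mapsto\Lcal_{(s,s)}(f^\circ)$ lies above $h(t+s)$ and touches it at $s=0$. By the choice of $t$, their difference is at most $Cs^2$ for small $|s|$. Consequently, every tied $f$ satisfies
\[
\Lcal_{(s,s)}(f)-\Lcal_{(s,s)}(f^\circ)\ge-Cs^2.
\]

Given any $g$ in \eqref{eq:gain}, apply this to the tied perturbations $g^{(i)}=(g_0,g_i,g_i)$, $i=1,2$. For $e=(s,s)$, the last expectation in \eqref{eq:exp} is $s(\xi_0g_0+\xi g_i)$. Using both signs of $s$, we obtain for small $s>0$
\[
s|\xi_0g_0+\xi g_i|\le2^rB(g^{(i)})+Cs^2.
\]
Given $(N,Y)$, all nonzero inputs equal $i$ with probability at least $2^{-r}$. On that event $B_g=B_{g^{(i)}}$, and the latter depends only on $(N,Y)$. Since $B_g\ge0$, it follows that $B(g^{(i)})\le2^rB(g)$. Combining the cases $i=1,2$ gives
\[
s|\xi|\,|g_1-g_2|\le2^{2r+1}B(g)+2Cs^2.
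\]
Choose $s=(1+2^{3r}|\sigma|/|\xi|)\,\varepsilon$. For small $\varepsilon$, uniformly in $g$,
\[
\frac{\varepsilon|\sigma|}2|g_1-g_2|\le2^{-3r-1}s|\xi|\,|g_1-g_2|\le2^{-r}B(g)+Cs^2.
\]
Substitution in \eqref{eq:gain} proves (A). \qed

\begin{thebibliography}{99}\small
\bibitem{Agarwal} S.~Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. \emph{J. Mach. Learn. Res.}, 15, 2014.
\bibitem{AM} N.~Ailon and M.~Mohri. An efficient reduction of ranking to classification. \emph{COLT}, 2008.
\bibitem{Balcan} M.-F.~Balcan, N.~Bansal, A.~Beygelzimer, D.~Coppersmith, J.~Langford and G.~Sorkin. Robust reductions from ranking to classification. \emph{Mach. Learn.}, 72, 2008.
\bibitem{BT} H.~Bao and A.~Takatsu. Proper losses regret at least 1/2-order. arXiv:2407.10417, 2024.
\bibitem{BJM} P.~Bartlett, M.~Jordan and J.~McAuliffe. Convexity, classification, and risk bounds. \emph{J. Amer. Statist. Assoc.}, 101, 2006.
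\bibitem{Bellini} F.~Bellini, P.~Koch-Medina, C.~Munari and G.~Svindland. Law-invariant functionals on general spaces of random variables. \emph{SIAM J. Financial Math.}, 12, 2021.
\bibitem{BB} K.~Bennett and E.~Bredensteiner. Duality and geometry in SVM classifiers. \emph{ICML}, 2000.
\bibitem{Blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24, 1953.
\bibitem{Brunk} H.~Brunk. Conditional expectation given a $\sigma$-lattice and applications. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem{CB} D.~Crisp and C.~Burges. A geometric interpretation of $\nu$-SVM classifiers. \emph{NIPS 12}, 2000.
\bibitem{Dana} R.-A.~Dana. A representation result for concave Schur concave functions. \emph{Math. Finance}, 15, 2005.
\bibitem{DKR} J.~Duchi, K.~Khosravi and F.~Ruan. Multiclass classification, information, divergence and surrogate risk. \emph{Ann. Statist.}, 46, 2018.
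\bibitem{Fan} Y.~Fan, S.~Lyu, Y.~Ying and B.-G.~Hu. Learning with average top-$k$ loss. \emph{NIPS}, 2017.
\bibitem{FN} T.~Fawcett and A.~Niculescu-Mizil. PAV and the ROC convex hull. \emph{Mach. Learn.}, 68, 2007.
\bibitem{FW} R.~Frongillo and B.~Waggoner. Surrogate regret bounds for polyhedral losses. \emph{NeurIPS}, 2021.
\bibitem{GZ} W.~Gao and Z.-H.~Zhou. On the consistency of AUC pairwise optimization. \emph{IJCAI}, 2015.
\bibitem{GU} J.~Gotoh and S.~Uryasev. Support vector machines based on convex risk functions and general norms. \emph{Ann. Oper. Res.}, 249, 2017.
\bibitem{KTS} T.~Kanamori, A.~Takeda and T.~Suzuki. A conjugate property between loss functions and uncertainty sets in classification problems. arXiv:1204.6583, 2012.
\bibitem{KDH} W.~Kot{\l}owski, K.~Dembczy\'nski and E.~H\"ullermeier. Bipartite ranking through minimization of univariate loss. \emph{ICML}, 2011.
\bibitem{Lacker} D.~Lacker. Law invariant risk measures and information divergences. \emph{Dependence Modeling}, 6, 2018.
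\bibitem{Lanckriet} G.~Lanckriet, L.~El Ghaoui, C.~Bhattacharyya and M.~Jordan. A robust minimax approach to classification. \emph{J. Mach. Learn. Res.}, 3, 2002.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{NA} H.~Narasimhan and S.~Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. \emph{NIPS}, 2013.
\bibitem{NWJ} X.~Nguyen, M.~Wainwright and M.~Jordan. On surrogate loss functions and $f$-divergences. \emph{Ann. Statist.}, 37, 2009.
\bibitem{NBR} A.~Nowak-Vila, F.~Bach and A.~Rudi. Consistent structured prediction with max-min margin Markov networks. \emph{ICML}, 2020.
\bibitem{Rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{SS} M.~Shaked and J.~G.~Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.
\bibitem{Steinwart} I.~Steinwart. Consistency of support vector machines and other regularized kernel classifiers. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
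\bibitem{TMK} A.~Takeda, H.~Mitsugi and T.~Kanamori. A unified robust classification model. \emph{ICML}, 2012.
\bibitem{Vitt} C.~Vitt, D.~Dentcheva and H.~Xiong. Risk-averse classification. arXiv:1805.00119, 2018.
\bibitem{Zhang} T.~Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Ann. Statist.}, 32, 2004.
\end{thebibliography}
\end{document}
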